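\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\loss}{\mathcal L}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sdp}{\sigma_{\mathrm{DP}}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\algoname}{\textsc{Bit-Spider}}

\title{On the Privacy-Robustness-Utility Trilemma without Convexity:\\ Unconditional Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
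\maketitle

\begin{abstract}
Distributed learning on sensitive data must keep each worker's records \emph{private} from the server and must be \emph{robust} to adversarial workers. Allouah et al.\ (2023) studied the cost of these requirements for strongly convex losses, and asked for tight lower bounds in the non-convex case. We answer this question in their distributed model. Consider $n\ge3$ workers holding $m$ records each, $f$ of them adversarial, and Lipschitz smooth losses in dimension $d\gtrsim\log(nm)$. Under $(\eps,\delta)$-differential privacy with polynomially small $\delta$, the optimal squared gradient norm is
$(d/\eps^2nm^2)^{2/3}+(f/n)^2(1+1/\eps^2m^2)$,
up to logarithmic factors. The lower bound is information-theoretic: it places no limit on computation, communication or interaction, and it lets every worker inspect its loss functions in full. It follows that distrusting the server changes the \emph{exponent} of the optimal rate, even with three workers. To prove the lower bound, we hide a chain of secrets among three groups of workers and show that every link consumes privacy budget. The matching algorithm runs in polynomial time and uses one-bit reports.
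\end{abstract}

\section{Introduction}
In server-based machine learning (ML), $n$ workers keep their datasets and train a common model by exchanging messages with a server. The losses of most models trained in this way are non-convex. The standard goal is then to find an approximate \emph{stationary point}, that is, a model at which the gradient of the training loss is small.

\paragraph{Privacy.} A worker's messages can reveal its records. If the server is not trusted, everything that the server sees must satisfy differential privacy (DP). For smooth non-convex losses, the best known algorithms spread the privacy budget over many gradient estimates \cite{LGR23}. Known lower bounds account for only one such estimate, because they come from convex problems. The two sides differ in the exponent of the rate.

\paragraph{Robustness.} Some workers may be faulty or malicious. Privacy helps them, since noisy honest messages are harder to tell apart from forged ones \cite{CSU21}.

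\paragraph{Integrating privacy and robustness.} Allouah, Guerraoui, Gupta, Pinot and Stephan \cite{AGGPS23} formulated the resulting trilemma between privacy, robustness and utility. For non-convex losses, they bound the expected squared gradient norm by
\begin{equation}\label{eq:old}
\widetilde O\left(\Big(\frac{d}{\eps^2nm^2}\Big)^{1/2}+\sqrt{\frac fn}\cdot\frac1{\eps m}+\frac fn\,G^2\right),
\end{equation}
where $G$ measures the heterogeneity of the honest workers. They leave tight non-convex lower bounds as an open question \cite[Appendix D]{AGGPS23}.

The question is delicate because an algorithm need not follow gradients. With a trusted server, exhaustive search beats all known gradient methods in low dimension, and Lowy, Ullman and Wright \cite{LUW24} expect the convex rate to be attainable there in general. A lower bound for an untrusted server has to rule out every shortcut of this kind.

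\subsection{Contributions}
\paragraph{Main results.} For Lipschitz smooth losses, we show that the smallest achievable expected squared gradient norm is
\begin{equation}\label{eq:main}
\widetilde\Theta\left(\Big(\frac{d}{\eps^2nm^2}\Big)^{2/3}+\frac{f^2}{n^2}\cdot\frac1{\eps^2m^2}+\frac{f^2}{n^2}\right),
\end{equation}
whenever this quantity is at most one. This holds for $n\ge3$, all $m\ge1$, all $f<n/2$, $d\gtrsim\log(nm)$ and polynomially small $\delta$.

The lower bound for the first term is our main contribution. It holds for every protocol, with no oracle model and no bound on running time, message length or number of rounds. The third term is the cost of robustness alone, and the second is the cost of combining the two requirements. We match all three with an efficient algorithm, \algoname{}. It improves the first two terms of \eqref{eq:old} polynomially and needs no assumption on heterogeneity.

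\paragraph{Independent contributions.} For mean estimation, distrusting the server multiplies the squared error by about $n$. Without convexity the penalty is polynomial in $m$ as well. With three honest workers, $\eps=1$ and $d=\Theta(\log m)$, a trusted server attains $\widetilde O(m^{-2})$, while the optimal error without one is $\widetilde\Theta(m^{-4/3})$. Taking $m=1$ in \eqref{eq:main} gives the optimal rate for stationary points under fully interactive local DP.

\subsection{Overview of Proof Techniques}
\paragraph{Lower bound.} We split the workers into three groups and draw secret vectors $u_1,\dots,u_T$. Two groups hold long random lists whose only common entry is $u_t$. The third group holds a table that maps $u_{t-1}$ to $u_t$, among many decoy pairs. The roles rotate with $t$, so that each group alone sees independent random vectors. Every approximate stationary point of the average loss reveals $u_T$.

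Privacy prevents the groups from intersecting their lists, so the protocol has to follow the chain. We cannot simply count the information that the transcript carries about the secrets. Once $u_t$ has been located, the two list holders know it and can confirm it cheaply. We therefore stop the execution when the table holder's messages first single out $u_t$. Until then, the two lists are useless. A Gaussian isoperimetric inequality shows that the table holder has by then released a constant amount of Fisher information about $u_t$. These amounts add up over $t$, and privacy bounds their sum.

\paragraph{Upper bound.} The server asks a random worker for one noisy bit about a random projection of a gradient, or of a gradient difference. An adversarial bit has a dimension-free effect on the mean of the resulting estimate. We feed these estimates to a variance-reduced descent method.

\subsection{Prior Work}
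With a trusted server, the exponent $2/3$ was attained in \cite{ABGGMU23,TC22,MS23}. Without one, the first term of \eqref{eq:main} was attained for $f=0$ in \cite{LGR23}. Arora et al.\ \cite{ABGGMU23} proved the convex lower bound for stationary points. They also argued informally, from the oracle lower bound of \cite{ACDFSW23}, that methods based on privatized gradients cannot improve the exponent. Lowy et al.\ \cite{LUW24} improved it in low dimension with an exponential-time centralized algorithm, so that argument does not extend to all algorithms. We know of no published lower bound in our model that is polynomially larger than the convex one.

Later work on privacy and robustness considers secrets shared between workers \cite{AGS25}, weaker assumptions on the gradients \cite{IMGLRG26}, user-level privacy \cite{XIYJS26}, generalization \cite{BLGB26}, and estimation from contaminated batches \cite{NBY26}.

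We build on several known ideas. Chains of hidden directions are standard in oracle lower bounds \cite{CDHS20}, and unbounded domains were used to control stationary points in \cite{HZ23}. Our instance is related to pointer chasing \cite{NW93}, especially to the variant that hides pointers in set intersections \cite{ACK19}. Bounding Fisher information by the privacy budget is a form of fingerprinting \cite{BUV14}, used for federated estimation in \cite{CCV24}. Cheu, Smith and Ullman \cite{CSU21} proved the analogue of our second term for non-interactive mean estimation with $m=1$. They also showed that one-bit versions of local mechanisms such as those of \cite{DJW13} resist manipulation. Our attack adapts theirs, using the reduction of interactive mechanisms to randomized response \cite{VW21}. Our descent method is \textsc{Spider} \cite{FLLZ18}.

\subsection{Paper Outline}
Section~\ref{sec:problem} describes the model. Section~\ref{sec:lb} states the lower bound, Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:tight} combines the two. Section~\ref{sec:concl} lists the limitations. Complete proofs are in the appendices.

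\section{Problem Statement}\label{sec:problem}
Worker $i\in[n]$ holds a dataset $\D_i\in\X^m$. A record $x$ has loss $\ell(\theta;x)$ at $\theta\in\R^d$. The function $\ell$ is known to everyone. For $\cH\subseteq[n]$, let
\[
\loss_\cH(\theta)=\frac1{|\cH|m}\sum_{i\in\cH}\sum_{x\in\D_i}\ell(\theta;x).
\]
Workers communicate only with the server. An execution produces a \emph{transcript} $\pi=(\pi_1,\dots,\pi_{\bar r})$, where $\bar r$ is finite but arbitrary. The sender of each message is determined by the earlier messages, and the last entry is the server's output $\hat\theta$. A worker's message depends on its dataset, its own coins and its past exchanges. It has a density with respect to some fixed $\sigma$-finite measure, such as the counting measure on strings or the Lebesgue measure.

Let $\varphi_i(\pi_{\le r};\D_i)$ be the product of the conditional densities of worker $i$'s messages in $\pi_{\le r}$. When all workers follow the protocol, $\pi_{\le r}$ has density
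\begin{equation}\label{eq:factor}
\prod_{i=1}^n\varphi_i(\pi_{\le r};\D_i)
\end{equation}
with respect to a measure that does not depend on the data.

\subsection{Robustness}
A fixed unknown set $\cH$ of $n-f$ workers is honest, where $f<n/2$. The other workers send arbitrary messages. They know all datasets and all past messages, but not future coins.

\begin{definition}
An algorithm is \emph{$(f,\varrho)$-robust} if $\E\|\nabla\loss_\cH(\hat\theta)\|^2\le\varrho$ for all datasets, all such $\cH$, and all behaviors of the other workers.
\end{definition}

\subsection{Differential Privacy}
\begin{definition}
An algorithm is \emph{$(\eps,\delta)$-DP} if $\Pr[\pi\in S]\le e^\eps\Pr[\pi'\in S]+\delta$ for every event $S$, whenever $\pi$ and $\pi'$ are transcripts on inputs that differ in one record of an honest worker.
\end{definition}

By \eqref{eq:factor}, worker $i$'s own exchanges are a sufficient statistic for $\D_i$. This definition therefore agrees with the distributed DP of \cite{AGGPS23}. Our lower bounds use it only for executions in which everyone follows the protocol.

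\subsection{Assumptions}
\begin{assumption}\label{asp}
For every $x\in\X$, the function $\ell(\cdot;x)$ is nonnegative and $1$-Lipschitz, its gradient is $1$-Lipschitz, and $\ell(0;x)\le1$.
\end{assumption}

We assume nothing about how the workers' datasets are related. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\log(nm/\delta)$.

\section{Lower Bound}\label{sec:lb}
\begin{theorem}\label{thm:lb}
There is an absolute constant $C_0$ such that the following holds. Let $n\ge3$, $0\le f<n/2$, $m\ge1$, $\eps\in(0,1]$, and
\begin{equation}\label{eq:regime}
\delta\le(nm)^{-C_0},\qquad C_0\log(nm)\le d\le\eps^2nm^2 .
\end{equation}
There are $\X$ and $\ell$ satisfying Assumption~\ref{asp} for which every $(\eps,\delta)$-DP and $(f,\varrho)$-robust algorithm has
\[
\varrho=\Omega\left(\min\left\{1,\ \Big(\frac{d}{\eps^2nm^2\log(nm)}\Big)^{2/3}+\frac{f^2}{n^2}\cdot\frac1{\eps^2m^2}+\frac{f^2}{n^2}\right\}\right).
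\]
\end{theorem}

\paragraph{Comparison with prior work.} The lower bound of \cite{AGGPS23} for quadratic losses has first term $d/\eps^2nm^2$, which is polynomially smaller than ours. Its other terms are linear in $f/n$. This does not conflict with \eqref{eq:main}, because the instances behind those terms include records of norm of order $\sqrt{n/f}$, which Assumption~\ref{asp} excludes.

\paragraph{Discussion on assumptions.} The upper bound on $d$ says that the first term of \eqref{eq:main} is at most one. The lower bound on $d$ leaves room for polynomially many decoys. We have not optimized $C_0$.

We prove the three terms separately. Each proposition below assumes the setting of Theorem~\ref{thm:lb} and asserts the existence of a suitable loss.

\subsection{Case I: Non-adversarial Setting}
\begin{proposition}\label{prop:I}
If $n-f\ge3$, then $\varrho=\Omega\big((d/(\eps^2nm^2\log(nm)))^{2/3}\big)$. This holds even if all workers follow the protocol.
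\end{proposition}

\begin{proof}[Sketch of proof]
We use $k\asymp d/\log(nm)$ independent chains of length $T$. The loss decreases by about $1/T$ per link, so an algorithm with $\varrho\ll1/T^2$ must find the end of most chains. A slope of $1/T$ requires only a $1/T$ share of the data to carry the tables. Privacy then limits the total Fisher information about the relevant table entries to $O(\eps^2nm^2/T^2)$. Each link requires $\Omega(1)$ of it. This is impossible when $kT\gg\eps^2nm^2/T^2$.
\end{proof}

\subsection{Case II: No Privacy}
\begin{proposition}\label{prop:II}
Even without the privacy requirement, $\varrho=\Omega(f^2/n^2)$.
\end{proposition}

This follows from the usual indistinguishability argument \cite{KHJ22}.

\subsection{Case III: Adversarial Setting}
\begin{proposition}\label{prop:III}
Let $\eps m\le1$ and $\mu=\min\{1,f/(80n\eps m)\}$. If $\mu^2\ge160/n$, then $\varrho=\Omega(\mu^2)$.
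\end{proposition}

\begin{proof}[Sketch of proof]
Each honest worker holds $m$ copies of a random sign with mean $\pm\mu$. The adversarial workers play an affine combination of the two honest strategies that cancels this bias. Privacy ensures that the combination is almost a valid strategy, although one of its coefficients may be negative.
\end{proof}

\section{Our Algorithm: \algoname{}}\label{sec:algo}
\subsection{Description of \algoname{}}
Let $n\ge3$, $\eps\le1$ and $\delta\le1/2$. Write $\clip_a$ for the projection onto $[-a,a]$, and set
\begin{gather*}
N=n\lceil\eps^2m^2\rceil,\qquad U=\lceil6N/n+\log_2(nN)\rceil,\qquad L=2\sqrt{\ln N},\\
\sdp=\frac{6L\sqrt{U\ln(1/\delta)}}{\eps m},\qquad B=L(1+\sdp),\qquad q=\Big\lfloor\Big(\frac{N}{2B^2d}\Big)^{1/3}\Big\rfloor .
\end{gather*}
If $q=0$, the algorithm outputs $0$. Otherwise, let $N_0=\lfloor N/(2q^2)\rfloor$.

The basic operation is a \emph{probe} of a map $g$ from $\X$ to the unit ball of $\R^d$. The server draws a uniform worker $i$ and a vector $v\sim\mathcal N(0,I_d)$, and sends $(g,v)$ to that worker. An honest worker computes
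\[
y=\frac1m\sum_{x\in\D_i}\clip_L\langle v,g(x)\rangle+\sdp z,\qquad z\sim\mathcal N(0,1),
\]
and replies with a random sign $\varsigma$ of mean $\clip_B(y)/B$. After $U$ replies, it sends only fair coins. A missing or malformed reply counts as $+1$. The value of the probe is $B\varsigma v$.

\begin{algorithm}[h]
\caption{\algoname{}}
\begin{algorithmic}[1]
\STATE $\theta_0=0$.
\FOR{$t=0,\dots,q^2-1$}
\IF{$q$ divides $t$}
\STATE $R_t=$ average of $qN_0$ probes of $\nabla\ell(\theta_t;\cdot)$.
\ELSE
\STATE $R_t=R_{t-1}+\frac1q\times$ average of $N_0$ probes of $q\big(\nabla\ell(\theta_t;\cdot)-\nabla\ell(\theta_{t-1};\cdot)\big)$.
\ENDIF
\STATE $\theta_{t+1}=\theta_t-R_t/(q\|R_t\|)$, with no move if $R_t=0$.
\ENDFOR
\STATE \textbf{return} $\theta_t$, for $t$ uniform among the $\lceil q^2/2\rceil$ steps with smallest $\|R_t\|$.
\end{algorithmic}
\end{algorithm}

The probes are made one after another, and there are at most $N$ of them. With high probability, each worker sends $\widetilde O(1+\eps^2m^2)$ bits in total.

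\subsection{Privacy of \algoname{}}
\begin{theorem}\label{thm:priv}
\algoname{} is $(\eps,\delta)$-DP, even if the server and the other workers deviate from the protocol.
\end{theorem}

\subsection{Convergence of \algoname{}}
\begin{theorem}\label{thm:conv}
Under Assumption~\ref{asp}, \algoname{} is $(f,\varrho)$-robust with
\[
\varrho=O\Big(\big(B^2d/N\big)^{2/3}+B^2f^2/n^2\Big).
\]
\end{theorem}

The algorithm does not need to know $f$.

\section{Tight Upper Bound}\label{sec:tight}
Our parameters satisfy $B^2=\widetilde O\big(\lceil\eps^2m^2\rceil/(\eps^2m^2)\big)$. Hence $B^2d/N=\widetilde O(d/\eps^2nm^2)$ and $B^2=\widetilde O(1+1/\eps^2m^2)$. Since $\varrho\le1$ always holds, the three theorems give the following.

\begin{corollary}\label{cor:tight}
In the setting of Theorem~\ref{thm:lb}, the best $\varrho$ that $(\eps,\delta)$-DP algorithms can guarantee under Assumption~\ref{asp} is
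\[
\widetilde\Theta\left(\min\left\{1,\ \Big(\frac{d}{\eps^2nm^2}\Big)^{2/3}+\frac{f^2}{n^2}\cdot\frac1{\eps^2m^2}+\frac{f^2}{n^2}\right\}\right).
\]
\end{corollary}

\paragraph{The value of a trusted server.} Suppose instead that the server sees all records and only $\hat\theta$ must be private. The exponential mechanism \cite{MT07} gives the following standard bound; see \cite{LUW24} for sharper bounds on bounded domains.

\begin{proposition}\label{prop:trusted}
With a trusted server and $f=0$, there is an $(\eps,0)$-DP algorithm with $\varrho=O\big((d\log(nm)/(\eps nm))^2\big)$.
\end{proposition}

For $n=3$, $\eps=1$ and $d=\Theta(\log m)$, this is $\widetilde O(m^{-2})$, against $\widetilde\Theta(m^{-4/3})$ in Corollary~\ref{cor:tight}.

\section{Conclusions and Future Work}\label{sec:concl}
We have determined, up to logarithmic factors, the cost of privacy and robustness for smooth non-convex learning with an untrusted server. Unlimited computation and communication give no polynomial advantage over a variance-reduced method with one-bit reports.

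Our hard instance uses three groups of workers whose gradients differ by a constant. We do not determine the rate as a function of a small heterogeneity bound $G$. In particular, the last term of \eqref{eq:old} is smaller than ours when $G^2<f/n$. We also do not settle the case of a trusted server, the case $n\le2$, dimensions below $\log(nm)$, or the logarithmic factors.

\begin{thebibliography}{99}
\bibitem{AGGPS23} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.
\bibitem{AGS25} Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. ICML, 2025.
\bibitem{ACDFSW23} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
\bibitem{ABGGMU23} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
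\bibitem{ACK19} S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. STOC, 2019.
\bibitem{BLGB26} T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Unveiling the non-monotonic effect of privacy on generalization under Byzantine robustness. arXiv:2607.01492, 2026.
\bibitem{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{CCV24} T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
\bibitem{CDHS20} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
\bibitem{CSU21} A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S\&P, 2021.
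\bibitem{DJW13} J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
\bibitem{FLLZ18} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{HZ23} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.
\bibitem{IMGLRG26} R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richt\'arik, E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472, 2026.
\bibitem{KHJ22} S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
\bibitem{LGR23} A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. AISTATS, 2023.
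\bibitem{LUW24} A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. ICML, 2024.
\bibitem{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{MS23} T. Murata, T. Suzuki. DIFF2: differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
\bibitem{NBY26} J. K. C. Ng, T. B. Berrett, Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551, 2026.
\bibitem{NW93} N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.
\bibitem{P86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In Probability and Analysis, Lecture Notes in Mathematics 1206, 1986.
\bibitem{TC22} H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
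\bibitem{VW21} S. Vadhan, T. Wang. Concurrent composition of differential privacy. TCC, 2021.
\bibitem{XIYJS26} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.
\end{thebibliography}

\appendix
\section*{Organization of the Appendix}
Appendix~\ref{app:lb} proves the lower bounds. Appendix~\ref{app:priv} proves the privacy of \algoname{}. Appendix~\ref{app:ub} proves Theorem~\ref{thm:conv} and Proposition~\ref{prop:trusted}.

\section{Lower Bounds}\label{app:lb}
By \eqref{eq:regime}, both $d$ and $1/\eps^2$ are at most $(nm)^2$. Taking $C_0$ large, we may also assume that $nm$ exceeds any given constant.

\subsection{Preliminaries}
We use the Gaussian $L^1$-Poincar\'e inequality \cite{P86}. If $\nu$ is a standard Gaussian measure in any dimension, and $g$ is integrable and locally Lipschitz, then
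\begin{equation}\label{eq:pisier}
\int\Big|g-\int g\,d\nu\Big|\,d\nu\le2\int\|\nabla g\|\,d\nu .
\end{equation}
The left side equals $2\int(\int g\,d\nu-g)_+\,d\nu$. It is therefore at least $\int g\,d\nu$ if $g\ge0$ and $\nu(g=0)\ge1/2$.

The first lemma limits what a private transcript says about the noise in one record.

\begin{lemma}\label{lem:record}
Let $z$ be a standard Gaussian vector. Suppose that the laws of $\pi$ given any two values of $z$ satisfy the $(\eps,\delta)$-DP inequality, with $\eps\le1$. Let $\hat z=\E[z\mid\pi]$. Let $I$ be a set of at most $D$ coordinates, independent of $(z,\pi)$, that contains each coordinate with probability at most $p\le1$. Then
\[
\E\|\hat z_I\|^2\le8p\eps^2+14D\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $\Lambda(z,\pi)$ be the density of the joint law with respect to the product of the marginals. In this proof, expectations involving $\Lambda$ are under the product. Averaging the DP inequalities over one of the two values of $z$ gives $\E(\Lambda-e^\eps)_+\le\delta$ and $\E(e^{-\eps}-\Lambda)_+\le\delta$.

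Write $\Lambda=1+\Lambda_1+\Lambda_2$, where $1+\Lambda_1$ is the projection of $\Lambda$ onto $[e^{-\eps},e^\eps]$. Then $|\Lambda_1|\le2\eps$, $|\Lambda_2|\le\Lambda+1$ and $\E|\Lambda_2|\le2\delta$. We have $\hat z=\E_z[z\Lambda_1]+\E_z[z\Lambda_2]$.

The first vector has norm at most $2\eps$ by Bessel's inequality. Its restriction to $I$ thus has mean squared norm at most $4p\eps^2$. For a coordinate $j$ of the second vector, we apply Cauchy--Schwarz twice and use $\E_z|\Lambda_2|\le2$:
\[
\E\big(\E_z[z_j\Lambda_2]\big)^2\le2\,\E\big[z_j^2|\Lambda_2|\big]\le2\sqrt{2\delta\cdot\E[z_j^4(\Lambda+1)]}=2\sqrt{12\delta}\le7\sqrt\delta .
\]
The claim follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.
\end{proof}

The second lemma says that a transcript cannot single out a Gaussian secret before its score has become large. The stopping time in it depends on the secret.

\begin{lemma}\label{lem:exit}
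Let $\nu=\mathcal N(0,I_b)$ and let $Q$ be a law of $\pi$. For $0\le r\le\bar r$, let $\rho_r(u)>0$ be a function of $(u,\pi_{\le r})$ that is smooth in $u$ and satisfies $\int\rho_r\,d\nu=1$. Suppose that $(\rho_r(u))_r$ is a $Q$-martingale with $\rho_0=1$ for every $u$. Let $R$ be the law with density $\rho_{\bar r}$ with respect to $\nu\otimes Q$.

Let $\sigma$ be the first $r$ with $\rho_r(u)\ge300$, or $\bar r$ if there is none. Put $X_r=\max_{j\le r}\|\nabla\log\rho_j(u)\|$. Then
\[
R(\rho_\sigma\ge300)\le64\,\E_R[X_\sigma]+0.04 .
\]
\end{lemma}

\begin{proof}
Let $\rho^*_r=\max_{j\le r}\rho_j$ and $\chi(x)=\min\{1,(3-x/100)_+\}$. Let $A_r$ be the event that $\nu\{u:\rho^*_{r-1}(u)>100\}\le1/4$. These events depend only on $\pi$ and decrease with $r$, and $A_1$ always holds. The martingale maximal inequality and Markov's inequality give $Q(A_{\bar r}^c)\le0.04$. For each $\pi$, define the locally Lipschitz function
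\[
g(u)=\max_{1\le r\le\bar r}\ \mathbf 1_{A_r}\,\chi(\rho^*_{r-1}(u))\,(\rho_r(u)-100)_+ .
\]

\emph{Support.} Let $r$ be the last index for which $A_r$ holds. Then $g$ vanishes outside $\{\rho^*_{r-1}>100\}\cup\{\rho_r>100\}$, a set of $\nu$-measure at most $1/4+1/100$. By \eqref{eq:pisier},
\[
\E_{\nu\otimes Q}[g]\le2\,\E_{\nu\otimes Q}\|\nabla g\|.
\]

\emph{Mean.} Let $\sigma'$ be the first $r$ with $\rho_r\ge200$, or $\infty$ if there is none. If $\sigma'<\infty$ and $A_{\sigma'}$ holds, then $g\ge\rho_{\sigma'}/2$. The marginal law of $\pi$ under $R$ is $Q$. Optional stopping therefore gives
\[
2\,\E_{\nu\otimes Q}[g]\ge R(\sigma'<\infty,\,A_{\sigma'})\ge R(\rho_\sigma\ge300)-0.04 .
\]

\emph{Gradient.} For almost every $u$, $\nabla g(u)$ is either zero or the gradient of a positive term of the maximum. The index $r$ of such a term satisfies $r\le\sigma$ and $\rho_r>100$. Since $\|\nabla\chi(\rho^*_{r-1})\|\le3X_{r-1}$, that term has gradient norm at most $4X_r\rho_r$. Let $Y=\max\{X_r:r\le\sigma,\ \rho_r>100\}$, with $Y=0$ if the set is empty. Treating $r=\sigma$ and $r<\sigma$ separately, we get
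\[
\|\nabla g\|\le4X_\sigma\rho_\sigma+1200\,Y .
\]
The first term has mean $4\E_R[X_\sigma]$ under $\nu\otimes Q$. For the second, fix $x>0$ and stop at the first $r\le\sigma$ with $\rho_r>100$ and $X_r>x$. This gives $100\,(\nu\otimes Q)(Y>x)\le R(X_\sigma>x)$. Integrating over $x$, we obtain $\E_{\nu\otimes Q}\|\nabla g\|\le16\,\E_R[X_\sigma]$.

Combining the three estimates proves the lemma.
\end{proof}

Finally, fix a smooth, concave, nondecreasing function $\kappa$ on $[0,\infty)$ that equals $x$ on $[0,3]$ and is constant on $[4,\infty)$. In any dimension, let $\Omega(w)=\int_0^{\|w\|}\kappa$. Then $\|\nabla\Omega\|\le4$ and $\|\nabla^2\Omega\|\le1$, and the third derivative is bounded by an absolute constant. Moreover,
\begin{equation}\label{eq:pull}
\nabla_w\big(\Omega(w)-\langle\nabla\Omega(w),V\rangle\big)\quad
\begin{cases}\text{equals }w-V&\text{if }\|w\|\le3,\\ \text{has norm at least }3-\|V\|&\text{otherwise.}\end{cases}
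\end{equation}

\subsection{Case I: Non-adversarial Setting}
\paragraph{Parameters.} Fix $\cH$ of size $n-f\ge3$. Inside $\cH$, choose three disjoint groups of $n_0=\lfloor(n-f)/3\rfloor\ge n/10$ workers, indexed modulo $3$. All remaining workers follow the protocol on fixed records with constant loss. For a large constant $C_1$, set
\begin{gather*}
M=(nm)^{30},\qquad b=\lceil C_1\log(nm)\rceil,\qquad k=\Big\lfloor\frac d{2b+2}\Big\rfloor,\\
T=\Big\lceil200\Big(\frac{\eps^2nm^2}k\Big)^{1/3}\Big\rceil,\qquad K=\Big\lceil\frac mT\Big\rceil,\qquad s=\frac m{TK}\in\Big[\frac1T,1\Big].
\end{gather*}
For $C_0$ large we have $k\ge1$ and $k\asymp d/\log(nm)$. Also $T^3\ge d/k\ge b$, so we may assume that $T$ exceeds any given constant. The instance consists of $k$ independent \emph{blocks}. We describe one of them.

\paragraph{The hidden chain.} Draw $u_1,\dots,u_T\sim\mathcal N(0,I_b)$ and uniform indices $J_1,\dots,J_T\in[M]$, all independently, and put $J_0=1$. For each $t\in[T]$ there are three lists of $M$ \emph{entries} in $\R^b$:
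\[
(p_{t,j})_j\ \text{for group }t,\qquad(a_{t,j})_j\ \text{for group }t+1,\qquad(a'_{t,j})_j\ \text{for group }t+2 .
\]
We call the $p_{t,j}$ \emph{pointers}. We plant
\begin{equation}\label{eq:plant}
p_{t,J_{t-1}}=a_{t,J_t}=a'_{t,J_t}=u_t ,
\end{equation}
and draw all other entries independently from $\mathcal N(0,I_b)$. Group $t$ owns both $a_{t-1,j}$ and $p_{t,j}$, and these pairs form its table. Each group owns each $u_t$ exactly once. The entries of a single group are therefore i.i.d.\ and independent of the indices.

\paragraph{The datasets.} Each record contains the name of its group. For every non-pointer entry $a$ of that group, in every block, it contains a \emph{copy} $(a+z/100)/\sqrt b$. The first $K$ records of each worker are marked as \emph{guides}. For every pointer $p$ of its group, a guide also contains a copy $(sp+z)/\sqrt b$. Every copy uses a fresh $z\sim\mathcal N(0,I_b)$. We write $x[e]$ for the copy of entry $e$ in record $x$.

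Let $\vartheta$ collect all entries and indices of all blocks. Let $\sP$ be the joint law of $\vartheta$, the datasets and the transcript.

\paragraph{The loss.} Let $\zeta(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Fix a smooth $\beta:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$. Define
\begin{gather*}
\Gamma=\frac1{24\|\beta'\|_\infty},\qquad\lambda=\frac1{4(T+2)},\qquad S(\tau)=\zeta\Big(\frac{1200}\Gamma\Big(\tau-\frac13\Big)\Big),\\
\phi(w)=\zeta(2-10\|w\|),\qquad\psi(w)=\zeta(4-10\|w\|).
\end{gather*}
The function $S$ rises from $0$ to $1$ inside $[1/3,2/3]$. Since $\zeta\le\zeta'$ wherever $\zeta\le1/2$,
\begin{equation}\label{eq:fast}
S\le\Gamma S'/1200\quad\text{wherever }S\le1/2 .
\end{equation}
The bump $\phi$ equals $1$ within radius $0.1$, vanishes beyond radius $0.2$, and is $15$-Lipschitz. The same holds for $\psi$ with radii $0.3$ and $0.4$.

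A block has variables $\tau,y\in\R$ and two registers in $\R^b$. We write $w_t$ for register number $t\bmod2$. Given functions $h_t:\R^b\to\R$ and $V_t:\R^b\to\R^b$ for $t\in[T]$, put $h_0=0$ and define, for $\tau\in[0,T+2]$,
\begin{align}
D&=\sum_{t=0}^T\big(S(\tau-t)-S(\tau-t-1)\big)\Big(h_t(w_t)-\frac14\Big),\notag\\
F&=-\lambda\tau+\frac{S(\tau)}4+\zeta(y)D+\lambda\Gamma\Big[\Omega(w_0)+\Omega(w_1)+\Omega\big(y+1-3\beta(\tau)\big)\Big]\notag\\
&\qquad-\lambda\Gamma\sum_{t=1}^T\beta(\tau-t)\,\big\langle\nabla\Omega(w_t),V_t(w_{t-1})\big\rangle .\label{eq:F}
\end{align}
Values and gradients agree at $\tau=0$ and $\tau=T+2$, and we extend $F$ periodically in $\tau$. Informally, $\tau$ is a clock that drifts forward, $h_t$ checks the current secret, and $V_t$ pulls the free register toward the next one. The variable $y$ switches the check off when it fails.

For a record $x$, let $F^x$ be \eqref{eq:F} with the following choices.
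\begin{itemize}
\item In group $t+1$, take $h_t(w)=1-\frac32\sum_j\phi(w-x[a_{t,j}])$. In group $t+2$, take the same with $a'_{t,j}$. In group $t$, take $h_t=1$.
\item For a guide of group $t$, take $V_t(w)=3T\sum_j\psi(w-x[a_{t-1,j}])\,x[p_{t,j}]$ if $t\ge2$, and $V_1=3T\,x[p_{1,1}]$ if $t=1$. For every other record, take $V_t=0$.
\end{itemize}

Call $x$ \emph{regular} if its pointer copies have norm at most $4$ and the copies within each of its other lists are at least $0.9$ apart. For regular $x$, each sum above has at most two nonzero terms at any point, and $3T\lambda\le1$. Hence $F^x$ and $\nabla F^x$ are $C$-Lipschitz, $F^x\ge-C$, and $F^x(0)\le C$. Split $\theta$ into blocks $\theta_1,\dots,\theta_k\in\R^{2b+2}$, ignoring leftover coordinates, and set
\[
\ell(\theta;x)=\frac12+\frac{c_1}k\sum_{l=1}^kF^x_l(\sqrt k\,\theta_l).
\]
If $x$ is not regular, set $\ell(\theta;x)=1/2$. Assumption~\ref{asp} holds for a small absolute constant $c_1$. All possible records belong to $\X$, so the privacy guarantee applies to all of them.

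From now on, $F$, $h_t$ and $V_t$ denote averages over the $3n_0m$ records of the three groups. They still satisfy \eqref{eq:F}, which is affine in $(h_t,V_t)$. When all records are regular,
\begin{equation}\label{eq:blocks}
\|\nabla\loss_\cH(\theta)\|^2\ge\frac{c_1^2}{4k}\sum_{l=1}^k\|(\nabla F_l)(\sqrt k\,\theta_l)\|^2 .
\end{equation}
Write $\bar u_t=u_t/\sqrt b$.

\begin{lemma}\label{lem:typical}
With probability at least $0.99$, all records are regular and the following hold in every block, for all $t\in[T]$ and $w\in\R^b$.
\begin{enumerate}
\item[(i)] $\|\bar u_t\|\le2$, $h_t\ge0$, $\|\nabla h_t\|\le15$ and $\|V_t\|\le2.04$.
\item[(ii)] $h_t(w)=0$ if $\|w-\bar u_t\|\le0.08$, and $h_t(w)\ge1/2$ if $\|w-\bar u_t\|>1/4$.
\item[(iii)] $\langle\nabla h_t(w),w-\bar u_t\rangle\ge0$ if $\|w-\bar u_t\|\le1/4$.
\item[(iv)] $\|V_t(w)-\bar u_t\|\le0.04$ if $t=1$ or $\|w-\bar u_{t-1}\|\le1/4$.
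\end{enumerate}
\end{lemma}

\begin{proof}
We first require that all entries and all noise vectors $z$ have norm at most $2\sqrt b$, and that entries not identified by \eqref{eq:plant} are at least $\sqrt b$ apart. These are $(nm)^{O(1)}$ conditions, each failing with probability at most $e^{-cb}$. For $C_1$ large, they all hold with probability at least $0.995$.

On this event all records are regular. Each non-pointer copy $x[a]$ is within $0.02$ of its center $a/\sqrt b$, and distinct centers are at least $1$ apart. So at any $w$, only the copies of one center contribute to $h_t$, and likewise for $V_t$. The function $1-h_t$ is half the average bump of group $t+1$ plus half that of group $t+2$. The only center shared by their two lists is $\bar u_t$. This proves (ii) and the claims on $h_t$ in (i). For (iii), we may assume $\|w-\bar u_t\|\ge0.08$, and then $\langle w-x',w-\bar u_t\rangle\ge0$ for every copy $x'$ within $0.02$ of $\bar u_t$.

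Let $t\ge2$, and let $j$ be the only index that can contribute to $V_t(w)$. Then
\[
V_t(w)=\bar\psi(w)\frac{p_{t,j}}{\sqrt b}+G_{t,j}(w),\qquad
G_{t,j}(w)=\frac1{sn_0K\sqrt b}\sum_x\psi(w-x[a_{t-1,j}])\,z_x .
\]
Here $x$ ranges over the guides of group $t$, $z_x$ is the noise in $x[p_{t,j}]$, and $\bar\psi(w)\in[0,1]$ is the average of the bumps. If $\|w-\bar u_{t-1}\|\le1/4$, then $j=J_{t-1}$ and $\bar\psi(w)=1$. It remains to show that $\|G_{t,j}\|\le0.04$ everywhere.

Since $T^3\le Cnm^2$, we have
\[
s^2n_0K\ge\min\{n_0m^2/T^2,\ n_0m/(2T)\}\ge c\sqrt T .
\]
Condition on $\vartheta$ and the non-pointer copies. For fixed $w$, the vector $G_{t,j}(w)$ is centered Gaussian with covariance at most $I_b/(cb\sqrt T)$. Its norm therefore exceeds $0.02$ with probability at most $e^{-cb\sqrt T}$. On the first event, $G_{t,j}$ is $30T$-Lipschitz and vanishes outside the unit ball around $a_{t-1,j}/\sqrt b$. That ball has a $1/(1500T)$-net of size $(CT)^b$. A union bound gives failure probability at most $kTM(CT)^be^{-cb\sqrt T}\le0.005$. The case $t=1$ is the same, without the net.
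\end{proof}

\begin{lemma}[Stationary points reveal the last secret]\label{lem:stationary}
On the event of Lemma~\ref{lem:typical}, $\|\nabla F\|<\lambda\Gamma/25$ implies $\|w_T-\bar u_T\|\le1/4$.
\end{lemma}

\begin{proof}
Suppose that $\|\nabla F\|<\lambda\Gamma/25$, and note that $\Gamma\le1$. By periodicity, we may take $\tau\in[t,t+1]$ with $0\le t\le T+1$. If $\tau-t\notin[1/3,2/3]$, all terms involving $S'$ vanish, and
\[
\partial_\tau F\le-\lambda+12\lambda\Gamma\|\beta'\|_\infty=-\lambda/2 ,
\]
which is excluded. Hence $\beta(\tau-t)=1$ and $\beta'(\tau-t)=0$. Below, $S$ and $S'$ are evaluated at $\tau-t$, and $\zeta$ at $y$.

\emph{Case $t=0$.} Here $D=-S/4$ and $\partial_\tau F=-\lambda+(1-\zeta)S'/4$. So $\zeta<1$, that is, $y<1$. Then $\partial_yF=\zeta'D+\lambda\Gamma\Omega'(y-2)\le-\lambda\Gamma$, a contradiction.

\emph{Case $1\le t\le T$.} Put $h^-=h_{t-1}(w_{t-1})$ and $h^+=h_t(w_t)$. Then
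\[
D=(1-S)h^-+Sh^+-1/4,\qquad\partial_\tau F=-\lambda+\zeta S'(h^+-h^-).
\]
Therefore
\begin{equation}\label{eq:balance}
0<\zeta S'(h^+-h^-)\le2\lambda .
\end{equation}
In particular $y>0$ and $h^+>h^-\ge0$. If $D\ge0$, then $\partial_yF\ge\lambda\Gamma\Omega'(y+1)\ge\lambda\Gamma$, which is excluded. So $D<0$, and hence $h^-<1/4$. By (ii) and (iv), the vector $V=V_t(w_{t-1})$ is within $0.04$ of $\bar u_t$. Since $h^+>0$, we also have $\|w_t-\bar u_t\|>0.08$. The gradient in the register $w_t$ is
\[
\nabla_{w_t}F=\zeta S\,\nabla h_t(w_t)+\lambda\Gamma\,\nabla_{w_t}\big(\Omega(w_t)-\langle\nabla\Omega(w_t),V\rangle\big).
\]
If $\|w_t-\bar u_t\|\le1/4$, then by (iii) and \eqref{eq:pull}, its component in the direction of $w_t-\bar u_t$ is at least $0.04\lambda\Gamma$. This is a contradiction.

Otherwise $h^+\ge1/2$. Then $D<0$ forces $S<1/2$, and \eqref{eq:balance} gives $\zeta S'\le8\lambda$. By \eqref{eq:fast}, the first term of $\nabla_{w_t}F$ has norm at most $15\cdot8\lambda\Gamma/1200=0.1\lambda\Gamma$. By \eqref{eq:pull}, the second has norm at least $0.2\lambda\Gamma$. This is again a contradiction.

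\emph{Case $t=T+1$.} Here $\partial_\tau F=-\lambda-\zeta S'(h_T(w_T)-1/4)$. So $h_T(w_T)<1/4$, and (ii) gives the claim.
\end{proof}

\paragraph{The privacy budget.} In block $l$, let $Z_{l,t}$ be $s$ times the sum of the noise vectors in all copies of the planted pointer $p_{t,J_{t-1}}$. This is the score of the data with respect to that entry. Put $\hat Z_{l,t}=\E_\sP[Z_{l,t}\mid\vartheta,\pi]$.

\begin{lemma}[Total budget]\label{lem:budget}
We have $\sum_{l,t}\E_\sP\|\hat Z_{l,t}\|^2\le9\eps^2nm^2/T^2$.
\end{lemma}

\begin{proof}
Condition on $\vartheta$. The records are then independent, so Lemma~\ref{lem:record} applies to the noise of each record. For a guide, take $p=1$, and let $I$ be the coordinates of its planted pointers. Then $|I|\le Td$, and the lemma gives $8\eps^2+14Td\sqrt\delta\le9\eps^2$.

Write the vector $(Z_{l,t})_{l,t}$ as a sum of contributions $Z^{(i)}$, one per worker. Summing over the $K$ guides of worker $i$ gives $\E\|\hat Z^{(i)}\|^2\le9\eps^2s^2K^2=9\eps^2m^2/T^2$. By \eqref{eq:factor}, the datasets remain independent given $(\vartheta,\pi)$. Hence $\E\langle\hat Z^{(i)},\hat Z^{(i')}\rangle=\E\langle Z^{(i)},Z^{(i')}\rangle=0$ for $i\ne i'$. Summing over the workers proves the lemma.
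\end{proof}

Let $E_l$ be the event that the register $w_T$ of $\sqrt k\,\hat\theta_l$ is within $1/4$ of the vector $\bar u_T$ of block $l$.

\begin{lemma}[Every link has a cost]\label{lem:link}
If $\sP(E_l)\ge1/2$, then $\E_\sP\|\hat Z_{l,t}\|^2\ge400^{-2}$ for every $t\le T-1$.
\end{lemma}

\begin{proof}
Fix $l$ and $t$. Let $W$ consist of all entries and indices of the other blocks, together with $(J_j,u_j)_{j<t}$ from block $l$. In Steps 1--3 we condition on $W$, and our bounds do not depend on its value. Let $\omega=(J_j,u_j)_{j\ge t}$ be the rest of the chain, and let $\omega'$ be $\omega$ without $u_t$.

\emph{Step 1: likelihood ratios.} Given $\omega$, the datasets of the three groups are independent. We can \emph{unplant} a group by generating its data from an independent copy of $\omega$. Let $\sQ$ be the law in which all three groups are unplanted, each with its own copy. Under $\sQ$, the transcript is independent of $\omega$. For a group $g$, define
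\[
\Phi^g_r(\omega)=\E\Big[\prod_{i\in g}\varphi_i(\pi_{\le r};\D_i)\,\Big|\,\omega\Big],\qquad
\rho^g_r=\frac{\Phi^g_r(\omega)}{\E_\omega\Phi^g_r(\omega)},
\]
where $\pi_{\le r}$ is held fixed in both expectations. The data depend on the vectors $u_j$ through Gaussian shifts. Hence, for $\sQ$-almost every transcript, $\rho^g_r$ is positive and smooth in these vectors.

By \eqref{eq:factor}, the product of $\rho^g_r$ over a set of groups is the density of $(\omega,\pi_{\le r})$, relative to $\sQ$, when exactly those groups are planted. Each such product is a $\sQ$-martingale. The factor $\rho^g_r$ changes only when group $g$ speaks.

Write $\rho_r$ for the factor of group $t$, and $\rho'_r,\rho''_r$ for the other two. Let $\sR$ be the law in which only group $t$ is planted. Let $\bar\rho_r(\omega')$ be the average of $\rho_r$ over $u_t$, and put $\tilde\rho_r=\rho_r/\bar\rho_r$. Differentiating the Gaussian density gives
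\begin{equation}\label{eq:score}
\nabla_{u_t}\log\tilde\rho_r=\E[Z_{l,t}\mid W,\omega,\pi_{\le r}]\qquad\text{under both }\sP\text{ and }\sR .
\end{equation}

\emph{Step 2: entries at random positions stay hidden.} We claim that $\E_\sQ|\rho'_{\bar r}-1|$, $\E_\sQ|\rho''_{\bar r}-1|$ and $\E_\sQ|\bar\rho_{\bar r}-1|$ are each at most
\[
\eta_0:=200\,nm\,\big(8/M+14Tb\sqrt\delta\big)^{1/2}\le C(nm)^{-14}.
\]
Consider $\rho'_{\bar r}$. For fixed indices and transcript, its mean over $(u_t,\dots,u_T)$ is $1$. By \eqref{eq:pisier},
\[
\E_\sQ|\rho'_{\bar r}-1|\le2\,\E_\sQ\|\nabla\rho'_{\bar r}\|=2\,\E'\|\nabla\log\rho'_{\bar r}\| ,
\]
where the gradient is in $(u_t,\dots,u_T)$, and $\E'$ refers to the law in which only this group is planted.

As in \eqref{eq:score}, the last gradient is the conditional mean of a score. That score is a sum, over at most $nm$ records, of the noise in their copies of $u_t,\dots,u_T$, with coefficients at most $100$. By Jensen's inequality, we may condition on all entries as well. Under $\E'$, the indices $J_t,\dots,J_T$ are uniform and independent of the entries, the noise and the transcript. So in each record, the selected set of coordinates has size at most $Tb$ and contains any given coordinate with probability at most $1/M$. Lemma~\ref{lem:record} and the triangle inequality give the claim.

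The same proof applies to $\rho''$. It also applies to $\bar\rho$, using $u_{t+1},\dots,u_T$, because group $t$ holds each of these at one of the positions $J_t,\dots,J_T$.

\emph{Step 3: $\sP$ and $\sR$ are close until $u_t$ is singled out.} Let $\sigma$ be the first $r$ with $\tilde\rho_r\ge300$, or $\bar r$ if there is none. On $(\omega,\pi_{\le\sigma})$, we have $d\sP/d\sR=\rho'_\sigma\rho''_\sigma$.

We first note that $\sR(\max_r\bar\rho_r>2)\le2\eta_0$. Indeed, $\bar\rho_r\le2(\bar\rho_r-1)$ at the first time that $\bar\rho_r>2$, and optional stopping and Step 2 apply.

Let $A$ be the event that $\min\{\rho'_r,\rho''_r\}<1-\sqrt{\eta_0}$ for some $r\le\sigma$. Doob's inequality gives $\sQ(A)\le2\sqrt{\eta_0}$. At the first such $r$, the speaker is not in group $t$, so $\tilde\rho_r=\tilde\rho_{r-1}<300$. At that time, either $\bar\rho_r>2$ or $d\sR/d\sQ=\rho_r\le600$. Hence $\sR(A)\le2\eta_0+1200\sqrt{\eta_0}$. The total variation distance between the two stopped laws is therefore
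\begin{equation}\label{eq:tv}
\E_\sR(1-\rho'_\sigma\rho''_\sigma)_+\le\sR(A)+2\sqrt{\eta_0}\le\eta:=1300\sqrt{\eta_0}\le C(nm)^{-7}.
\end{equation}

\emph{Step 4: $u_t$ must be singled out.} We now average over $W$. Since $t\le T-1$, group $t$ holds $u_T$ at position $J_{T-1}$ or $J_T$ of one of its lists, and under $\sR$ this position is independent of the list and of $\pi$. The entries of that list are at least $\sqrt b$ apart, except with probability $M^2e^{-cb}$. Thus $\sR(E_l)\le1/M+M^2e^{-cb}\le0.01$.

The event $E_l\cup\{\tilde\rho_\sigma\ge300\}$ is determined by $(W,\omega,\pi_{\le\sigma})$. By \eqref{eq:tv},
\[
\sR(\tilde\rho_\sigma\ge300)\ge\sP(E_l)-\sR(E_l)-\eta\ge0.48 .
\]

\emph{Step 5: the cost.} Condition on $(W,\omega')$ and apply Lemma~\ref{lem:exit} to $\tilde\rho$, taking $Q$ to be the conditional law of $\pi$ under $\sR$. Let $X=\max_{r\le\sigma}\|\nabla_{u_t}\log\tilde\rho_r\|$. After averaging, we get $\E_\sR X\ge0.44/64\ge1/150$.

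By \eqref{eq:score} and Doob's $L^2$ inequality, $\E_\sR X^2\le4\E\|Z_{l,t}\|^2\le4nmb$. Cauchy--Schwarz and \eqref{eq:tv} then give
\[
\E_\sP X\ge\E_\sR X-\E_\sR\big[X(1-\rho'_\sigma\rho''_\sigma)_+\big]\ge\frac1{150}-\sqrt{4nmb\,\eta}\ge\frac1{200}.
\]
Finally, \eqref{eq:score}, Doob's inequality under $\sP$ and Jensen's inequality give $\E_\sP X^2\le4\E_\sP\|\hat Z_{l,t}\|^2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:I}]
Suppose that $\varrho\le\frac{c_1^2}{40}(\lambda\Gamma/25)^2$. By \eqref{eq:blocks}, Markov's inequality and Lemmas~\ref{lem:typical} and~\ref{lem:stationary}, we have $\frac1k\sum_l\sP(E_l^c)\le0.1+0.01$. At least $k/2$ blocks therefore have $\sP(E_l)\ge1/2$. Lemmas~\ref{lem:budget} and~\ref{lem:link} give
\[
\frac k2\cdot\frac T2\cdot\frac1{400^2}\le\frac{9\eps^2nm^2}{T^2}.
\]
Thus $T^3\le5.76\cdot10^6\,\eps^2nm^2/k$, which contradicts the choice of $T$. Hence $\varrho=\Omega(T^{-2})=\Omega\big((k/\eps^2nm^2)^{2/3}\big)$.
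\end{proof}

\subsection{Case II: No Privacy}
In Cases II and III, records are signs $x=\pm1$, and $\theta^{(1)}$ is the first coordinate of $\theta$. We take
\[
\ell(\theta;x)=\tfrac12+c_2\big(\Omega(\theta^{(1)})-x\,\Omega'(\theta^{(1)})\big),
\]
which satisfies Assumption~\ref{asp} for a small constant $c_2$. If $\bar x_\cH$ is the mean honest record, then \eqref{eq:pull} gives
\begin{equation}\label{eq:mean}
\|\nabla\loss_\cH(\theta)\|\ge c_2\min\{1,|\theta^{(1)}-\bar x_\cH|\}.
\end{equation}
Let $\D^\pm$ consist of $m$ copies of $\pm1$.

\begin{proof}[Proof of Proposition~\ref{prop:II}]
Give $\D^+$ to the first $n-f$ workers and $\D^-$ to the others, and let everyone follow the protocol. The guarantee must hold when $\cH$ is the first $n-f$ workers, and also when it is the last $n-f$. The two means differ by $2f/(n-f)$. For every output, \eqref{eq:mean} is thus at least $c_2f/n$ for one of these sets. Hence $2\varrho\ge(c_2f/n)^2$.
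\end{proof}

\subsection{Case III: Adversarial Setting}
\begin{proof}[Proof of Proposition~\ref{prop:III}]
Let $\sP_0$ be the law in which all workers are honest and independently hold $\D^+$ or $\D^-$ with equal probability. Put
\[
\varphi_i^\pm=\varphi_i(\cdot\,;\D^\pm),\qquad\bar\varphi_i=\frac{\varphi_i^++\varphi_i^-}2,\qquad\Delta_i=\frac{\varphi_i^+-\varphi_i^-}{2\bar\varphi_i}.
\]
Under $\sP_0$, $\Delta_i(\pi_{\le r})$ is the posterior mean of worker $i$'s sign. Call a prefix \emph{good} if $|\Delta_i|\le2\eps m$ for all $i$ at all times so far.

\emph{Most transcripts are good.} Let $A$ be the event that $\Delta_i$ ever exceeds $2\eps m$. Let $P_\pm$ be its probability given the sign of worker $i$. Optional stopping gives $P_+-P_-\ge4\eps m\,\sP_0(A)$, and in particular $P_-\le\sP_0(A)$. Since $\eps m\le1$, group privacy gives $P_+-P_-\le2\eps mP_-+3m\delta$. Hence $\sP_0(A)\le3\delta/(2\eps)$. Taking a union over both signs and all workers, the transcript is bad with probability at most $3n\delta/\eps$.

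\emph{The attack.} Let $a=f/(20n)$ and $\gamma=(1-a)\mu/a\le1/(4\eps m)$. In world $\varsigma\in\{\pm1\}$, each worker is independently corrupt with probability $a$. Otherwise, it is honest and its sign has mean $\varsigma\mu$. Define $g_i=\bar\varphi_i(1-\varsigma\gamma\Delta_i)$, so that
\begin{equation}\label{eq:mix}
(1-a)\,\bar\varphi_i(1+\varsigma\mu\Delta_i)+a\,g_i=\bar\varphi_i .
\end{equation}
The function $g_i$ is an affine combination of $\varphi_i^+$ and $\varphi_i^-$. So if worker $i$ speaks after a prefix $h$, then $\int g_i(hy)\,dy=g_i(h)$. After a good prefix $h$, a corrupt worker sends $y$ with density proportional to $g_i(hy)_+$. After a bad prefix, it acts arbitrarily.

Write the normalizing constant as $g_i(h)(1+\eta_h)$, where $\eta_h=\int g_i(hy)_-\,dy/g_i(h)$. For good $h$, we have $g_i(h)\ge\bar\varphi_i(h)/2$. Also $g_i(hy)_-\le\gamma\bar\varphi_i(hy)$, and this negative part vanishes when $hy$ is good. Therefore
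\[
\eta_h\le2\gamma\,\sP_0(\text{the next prefix is bad}\mid h).
\]
By \eqref{eq:factor} and \eqref{eq:mix}, the density of a good transcript in world $\varsigma$, relative to $\sP_0$, is at least $\prod_h(1+\eta_h)^{-1}\ge1-\sum_h\eta_h$. The law of the transcript in either world is thus within total variation distance $(1+2\gamma)3n\delta/\eps\le0.01$ of its law under $\sP_0$.

\emph{Conclusion.} Choose $\varsigma$ such that $\sP_0(\varsigma\hat\theta^{(1)}\le0)\ge1/2$. In world $\varsigma$, at most $f$ workers are corrupt with probability at least $0.95$. In that case, let $\cH$ be the first $n-f$ workers that are not corrupt. By Chebyshev's inequality, $\varsigma\bar x_\cH\ge\mu/2$ except with probability $8/(n\mu^2)\le0.05$.

So with probability at least $0.39$, there are at most $f$ corrupt workers and \eqref{eq:mean} is at least $c_2\mu/2$. Conditionally on the corrupt set and the signs, such an execution is covered by the robustness guarantee. Hence $\varrho\ge0.39(c_2\mu/2)^2$.
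\end{proof}

\subsection{Final Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\X$ be the disjoint union of the two record spaces above. Proposition~\ref{prop:II} gives the third term. If $n-f<3$, then $f/n=1/3$ and we are done. Otherwise, Proposition~\ref{prop:I} gives the first term.

If $\eps m>1$, the second term is at most the third. If $\eps m\le1$ and $\mu^2\ge160/n$, Proposition~\ref{prop:III} gives the second term, capped at one. In the remaining case, that capped term is $O(\mu^2)=O(1/n)$. By \eqref{eq:regime}, the first term is then $\Omega(n^{-2/3})$, so it dominates.
\end{proof}

\section{Privacy Analysis}\label{app:priv}
\begin{proof}[Proof of Theorem~\ref{thm:priv}]
We use three facts from \cite{BS16}. A Gaussian mechanism with sensitivity $\Delta$ and variance $\sigma^2$ satisfies zero-concentrated DP with parameter $\Delta^2/(2\sigma^2)$. These parameters add under adaptive composition. A total parameter $\alpha$ implies $(\alpha+2\sqrt{\alpha\ln(1/\delta)},\delta)$-DP.

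An honest worker's replies are a post-processing of at most $U$ Gaussian mechanisms. Each has sensitivity $2L/m$, whatever the queries are. Hence
\[
\alpha=\frac{2UL^2}{m^2\sdp^2}=\frac{\eps^2}{18\ln(1/\delta)},
\]
and $\alpha+2\sqrt{\alpha\ln(1/\delta)}\le\eps$.
\end{proof}

\section{Upper Bounds}\label{app:ub}
\subsection{Proof of Theorem~\ref{thm:conv}}
If $q=0$, then $B^2d/N>1/2$ and the bound is trivial. Assume that $q\ge1$. There are at most $2q^2N_0\le N$ probes. By the Chernoff bound, some worker is probed more than $U$ times with probability at most $n2^{-U}\le1/N\le1/q^2$. Since $\|\nabla\loss_\cH\|\le1$, we may analyze the algorithm without the cap on replies, at an additive cost of $1/q^2$.

\paragraph{One probe.} Condition on the past. Let $g_i$ and $g_\cH$ be the means of $g$ over $\D_i$ and over all honest records. The probe has second moment $B^2d$. To bound its bias, we use that $\|\E[Yv]\|\le(\E Y^2)^{1/2}$ for every scalar random variable $Y$.

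If $i$ is adversarial, the probe therefore has a mean of norm at most $B$. If $i$ is honest, its mean is $g_i+\E[Yv]$, where $Y=\clip_B(y)-\langle v,g_i\rangle-\sdp z$. The outer clipping changes $y$ by at most $\sdp(|z|-L)_+$. Each inner clipping acts on a centered Gaussian of variance at most one. Since $\E(|z|-L)_+^2\le e^{-L^2/2}=N^{-2}$, we get $(\E Y^2)^{1/2}\le(1+\sdp)/N\le B/N$. Averaging over $i$, the mean of the probe is within
\[
\bar\beta:=B(2f/n+1/N)
\]
of $g_\cH$.

\paragraph{Gradient error.} Steps have length at most $1/q$, so every probed map takes values in the unit ball. Let $e_t=R_t-\nabla\loss_\cH(\theta_t)$. By telescoping, $e_t$ is a sum of at most $2qN_0$ probe errors, each with weight $1/(qN_0)$. Their conditional means contribute at most $2\bar\beta$ in norm. The remainder is a martingale. Since $N_0\ge qB^2d/2$, its second moment is at most $2B^2d/(qN_0)\le4/q^2$. Therefore
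\begin{equation}\label{eq:err}
\E\|e_t\|^2\le8/q^2+8\bar\beta^2 .
\end{equation}

\paragraph{Descent.} Smoothness gives
\[
\loss_\cH(\theta_{t+1})\le\loss_\cH(\theta_t)-\frac{\|R_t\|}q+\frac{\|e_t\|}q+\frac1{2q^2}.
\]
Let $\bar R$ be the average of $\|R_t\|$ over the $q^2$ steps, and let $\bar e^{\,2}$ be the average of $\|e_t\|^2$. Summing, and using $\loss_\cH(0)-\inf\loss_\cH\le1$, we obtain $\bar R\le3/(2q)+\bar e$.

Every step that can be returned has $\|R_t\|\le2\bar R$. These steps make up at least half of all steps, so the average of $\|e_t\|^2$ over them is at most $2\bar e^{\,2}$. By \eqref{eq:err},
\[
\E\|\nabla\loss_\cH(\hat\theta)\|^2\le8\,\E\bar R^2+4\,\E\bar e^{\,2}=O\big(1/q^2+\bar\beta^2\big).
\]
Finally, $B/N\le1/q\le2(2B^2d/N)^{1/3}$, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:trusted}}
Write $\loss=\loss_{[n]}$. A minimizer of $\loss(\theta)+\|\theta\|/(nm)$ has norm at most $nm$ and satisfies $\|\nabla\loss\|\le1/(nm)$. Take a $1/(nm)$-net of the ball of radius $nm$, with at most $(3n^2m^2)^d$ points. By smoothness, it contains a point with $\|\nabla\loss\|\le2/(nm)$.

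Sample $\hat\theta$ from the net with probability proportional to $\exp(-\eps nm\|\nabla\loss(\theta)\|/4)$. The score $\|\nabla\loss(\theta)\|$ has sensitivity $2/(nm)$, so this is $(\eps,0)$-DP. Comparing weights with the point above, for every $x>0$,
\[
\Pr\Big[\|\nabla\loss(\hat\theta)\|>\frac2{nm}+\frac{4\big(d\ln(3n^2m^2)+x\big)}{\eps nm}\Big]\le e^{-x}.
\]
Integrating over $x$ gives the claim. \qed

\end{document}
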